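\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exact Private Retrieval of Quantum Messages from One Honest Server: Descriptions Help, Copies Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum private information retrieval (QPIR) for quantum messages, a user obtains one of $f$ states of dimension $d$ from a server while hiding which one. We consider one honest server, exact correctness and exact secrecy. Without prior entanglement, Song and Hayashi showed that downloading all $f\log d$ qubits is optimal if the server holds one copy of each state, or if it knows the descriptions of the states (the visible setting) and there is one round. They left the multi-round visible setting open. We first extend their lower bound to a server holding any finite number of copies. We then show that the bound fails in the multi-round visible setting. With $L=\log(fd)$, arbitrary mixed states can be retrieved with $O(L(1+\log f/\log L))$ qubits of communication, with no prior entanglement and with secrecy in every round. At least $L/2$ qubits are necessary, so the protocol is optimal up to a constant factor when $\log d\ge f^{\epsilon}$ for a fixed $\epsilon>0$. For qubit messages the cost is $O(\log^2 f/\log\log f)$ instead of $f$, and eight rounds already give $O(\sqrt f)$.
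\end{abstract}

\section{Introduction}

\subsection{Backgrounds: one-server private information retrieval (PIR)}

\subsubsection{Classical messages}
PIR lets a user read one of $f$ messages without telling the server which. With one classical server and information-theoretic secrecy, nothing is better than downloading everything \cite{CGKS}. Quantum communication changes this if the server is honest, that is, if it applies the prescribed unitaries. For one-bit messages, Le Gall \cite{LeG} achieved $O(\sqrt f)$ qubits. Kerenidis et al.\ \cite{KLLR} achieved $O(\log^2 f\log\log f)$ qubits by simulating a multi-server scheme, and $O(\log f)$ qubits with prior entanglement. Applied to the recent two-server scheme of \cite{PSM}, their simulation needs only two rounds, at the larger cost $2^{O((\log\log f)^2)}$. Against a specious server that may use a superposition of databases, linear communication is again necessary \cite{BB,ABC}.

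\subsubsection{Quantum messages}
Song and Hayashi \cite{SH} introduced QPIR in which the messages are states $\rho_1,\dots,\rho_f$ on $\mathbb C^d$. In their \emph{blind} setting the server holds one copy of each state, and in their \emph{visible} setting it knows the density matrices. Their main result \cite[Theorems 1 and 2]{SH} is that $f\log d$ qubits are necessary in the blind setting for any number of rounds, and in the visible setting for one round. They asked whether the same holds for multi-round visible protocols.

Song, Le Gall and Hayashi \cite{SLH} later proved the blind bound assuming secrecy of the server's final state only. The more efficient protocols known for quantum messages use either linearly many prior ebits \cite{SH,SLH} or two servers \cite{SH,HS}. For mixed states, the two-server protocol of \cite{HS} is probabilistic, uploads $2f$ bits, and has a download polynomial in $d$. To our knowledge, the question of \cite{SH} has remained open.

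Retrieving a classical description of $\rho_k$ does not answer the question. An exact description is infinitely long. A rounded one gives only an approximation, and its length is polynomial in $d$ rather than in $\log d$.

\subsection{Contribution: when the trivial solution is optimal}

All our results concern one honest server, with exact correctness and exact secrecy. There is no prior entanglement unless stated, and local operations are unrestricted, as in \cite{SH}. We write $L=\log(fd)$. Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering
\caption{Communication of exact one-server QPIR (honest server, no prior entanglement)}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Server's input & Rounds & Qubits & Ref.\\
\hline
One copy of each state & any & $f\log d$ (optimal) & \cite{SH,SLH}\\
Descriptions & $1$ & $f\log d$ (optimal) & \cite{SH}\\
Classical bits & any & $O(\log^2 f\log\log f)$ & \cite{KLLR}\\
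\hline
Finitely many copies of each state & any & $f\log d$ (optimal) & Theorem~\ref{th:copies}\\
Descriptions & any & $\ge L/2$ and $O(L(1+\log f/\log L))$ & Theorem~\ref{th:main}\\
Descriptions, $d=2$ & any & $O(\log^2 f/\log\log f)$ & Corollary~\ref{cor}\\
Descriptions, $d=2$ & $8$ & $O(\sqrt f)$ & Theorem~\ref{th:rounds}\\
\hline
\end{tabular}
\end{table}

\subsubsection{Optimality of the trivial solution with finitely many copies}
We show that the bound $f\log d$ holds however many copies of the states the server has, provided that their number is finite. If a prior entangled state is allowed, the bound holds for the communication plus the logarithm of its Schmidt rank. This contains the blind bound of \cite{SH}.

\subsubsection{Efficient protocols in the visible setting}
Our main theorem answers the question of \cite{SH} in the negative. Arbitrary mixed states can be retrieved with $O(L(1+\log f/\log L))$ qubits in the worst case, while the server's state is completely mixed throughout. For qubit messages this is an exponential improvement over the trivial solution. It is also smaller, by a factor of order $(\log\log f)^2$, than the entanglement-free bound of \cite{KLLR} for classical bits. For fixed $f$ and $d\to\infty$, the rate (message size divided by communication) rises from $1/f$ to at least an absolute constant.

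We also give two variants. One retrieves qubit messages in a constant number of rounds. The other repeats a trial until it succeeds and costs $O(\log d+\log^2 f/\log\log f)$ qubits on average.

\subsubsection{Idea of the protocol}
The purification $\kket{\sqrt\rho}$ is a real vector in a fixed basis, so it suffices to prepare real vectors by rotations. On a real state the two eigenvectors of a rotation have equal weight, so the server may be shown which of them is present. We combine this fact with a locally decodable code for real numbers. The server can then rotate the user's qubit by an exact angle taken from a hidden position of a table. Finally, we prepare a long vector block by block, keeping the controlling blocks exactly uniformly distributed so that they need not be hidden.

Several ingredients come from earlier work. Showing the queries of a multi-server scheme to one honest server, one at a time, is due to \cite{KLLR}. Adding real angles through commuting rotations appears in the two-server protocols of \cite{SH}. Our code is a real-valued variant of matching vector codes \cite{Efr,DGY}. Reusing and restoring a uniformly random register follows catalytic computation \cite{BCKLS,Pot}, in particular the trade-offs and interpolation technique of Cook and Mertz \cite{CM1,CM2}. The block step is related to preparation by controlled rotations \cite{GR}, to alias sampling \cite{Wal,Liu}, and to approximate state synthesis with a constant number of queries \cite{Ros,LQ}.

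Section~\ref{sec:pre} fixes notation. Section~\ref{sec:low} defines the model and proves the lower bound for copies. Section~\ref{sec:vis} treats the visible setting, and Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary, $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$, and $\iota=\sqrt{-1}$. We assume $f,d\ge2$. All systems are finite-dimensional, and $|X|$ is the dimension of $X$. A register is \emph{blank} if its state is $\ket0$. A vector is \emph{real} if its coordinates in the computational basis are real. For a matrix $M=(m_{st})$ we put $\kket M=\sum_{s,t}m_{st}\ket s\ket t$. The first marginal of this vector is $MM^\dagger$. Define
\[
\sR(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},
\qquad
\ket{e_s}=\frac{\ket0-\iota s\ket1}{\sqrt2}\quad(s=\pm1).
\]
Then $\sR(\theta)\ket{e_s}=e^{\iota s\theta}\ket{e_s}$, and $\ket{e_{-s}}$ is the complex conjugate of $\ket{e_s}$.

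\begin{prop}\label{pr:real}
There is a unitary $V:\mathbb C^{d^2}\to\mathbb C^d\otimes\mathbb C^d$ such that every state $\rho$ on $\mathbb C^d$ is the first marginal of $V\ket{v(\rho)}$ for some real unit vector $\ket{v(\rho)}$.
\end{prop}
\begin{proof}
Take Hermitian matrices $H_1,\dots,H_{d^2}$ with $\Tr H_aH_b=\delta_{ab}$. Put $V\ket a=\kket{H_a}$ and $v(\rho)_a=\Tr H_a\sqrt\rho\in\mathbb R$. Then $V\ket{v(\rho)}=\kket{\sqrt\rho}$, which is a unit vector with first marginal $\rho$.
\end{proof}

The next result is needed only for Theorem~\ref{th:avg}.

\begin{prop}[Kashin \cite{Kas}]\label{pr:kashin}
There is an absolute constant $K$ such that, for every $D\ge1$, some $D$-dimensional subspace $F\subset\mathbb R^{2D}$ satisfies $\|u\|_2\le K\|u\|_1/\sqrt{2D}$ for all $u\in F$.
\end{prop}

\section{Optimality of Trivial Protocol with Finitely Many Copies}\label{sec:low}

We use the unitary model of \cite{SH}. The messages are $\brho=(\rho_1,\dots,\rho_f)$. The user starts with $\ket k$, $k\in[f]$, and blank workspace. The server starts with a system $S^{(0)}$. An $r$-round protocol $\Phi$ performs the first two steps below for $i=1,\dots,r$, and then the third.
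\begin{enumerate}
\item \textbf{Query}: The user applies a unitary, independent of $\brho$, to its systems and sends a subsystem $Q^{(i)}$.
\item \textbf{Answer}: The server applies a unitary from $Q^{(i)}\otimes S^{(i-1)}$ to $A^{(i)}\otimes S^{(i)}$ and sends $A^{(i)}$.
\item \textbf{Reconstruction}: The user applies a last unitary, independent of $\brho$, and outputs a subsystem.
\end{enumerate}
The dimensions do not depend on the inputs. They may equal one, so any fixed sequence of transmissions fits this format. The communication complexity is $\CC(\Phi)=\sum_i(\log|Q^{(i)}|+\log|A^{(i)}|)$.

In the \emph{visible setting}, $S^{(0)}$ is blank and the server's unitaries may depend on $\brho$. In the \emph{$N$-copy setting}, $S^{(0)}$ contains $\bigotimes_\ell\rho_\ell^{\otimes N}$ and blank workspace, and the server's unitaries do not depend on $\brho$. The blind setting is the case $N=1$. A QPIR protocol must meet two conditions for every $\brho$.
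\begin{itemize}
\item \textbf{Correctness}: For every $k$, the output state is $\rho_k$.
\item \textbf{User secrecy}: For every $i$, the state on $Q^{(i)}\otimes S^{(i-1)}$ does not depend on $k$.
\end{itemize}
User secrecy implies \emph{final-state secrecy}, which asks only that the state on $S^{(r)}$ not depend on $k$.

\begin{theo}\label{th:copies}
Let $N\ge1$ be finite, and let the $\ell$-th message have dimension $d_\ell$. Let $\Phi$ be a protocol in the $N$-copy setting, in which the parties may also share a fixed pure state of Schmidt rank $\kappa$. If $\Phi$ satisfies correctness and final-state secrecy for all pure messages, then
\[
\CC(\Phi)+\log\kappa\ \ge\ \sum_{\ell=1}^f\log d_\ell .
\]
\end{theo}

We need the standard decomposition of Yao and Kremer \cite{Yao,Kre}. It holds in both settings.

\begin{lemm}\label{le:yao}
The final state of $\Phi$ has the form $\sum_{\tau\in\mathcal T}\ket{u^k_\tau}\ket{s^{\brho}_\tau}$ with $|\mathcal T|=\kappa\,2^{\CC(\Phi)}$. The user's vectors $\ket{u_\tau^k}$ do not depend on $\brho$, and the server's vectors $\ket{s_\tau^{\brho}}$ do not depend on $k$. In the $N$-copy setting the messages are taken to be pure.
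\end{lemm}
\begin{proof}
The initial state has this form with $\kappa$ terms, and local unitaries preserve the form. When a system $Q$ is sent, expand the sender's vectors in a fixed basis of $Q$ and attach each basis vector to the receiver's vector. This multiplies the number of terms by $|Q|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:copies}]
Let $\mathcal H$ be the span of the vectors $\ket\Psi=\bigotimes_\ell\ket{\psi_\ell}^{\otimes N}$. We claim that the operators $\ket\Psi\bra\Psi$ span all operators on $\mathcal H$. Suppose that an operator $A$ on $\mathcal H$ satisfies $\bra\Psi A\ket\Psi=0$ for all such $\Psi$. By homogeneity this also holds for unnormalized $\psi_\ell$. The expression is a polynomial in the coordinates of the $\psi_\ell$ and their conjugates, so all its coefficients vanish. Hence $\bra{\Psi'}A\ket\Psi=0$ for all $\Psi,\Psi'$, and $A=0$. This proves the claim.

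For index $k$, the protocol is an isometry $V_k:\mathcal H\to U\otimes S^{(r)}$, where $U$ is the user's whole final system. By final-state secrecy, the channels $\Tr_U V_k(\cdot)V_k^\dagger$ agree on every $\ket\Psi\bra\Psi$. By the claim they are equal. Uniqueness of the Stinespring dilation gives unitaries $W_k$ on $U$, independent of the messages, such that
\begin{equation}\label{eq:stine}
V_k=(W_k\otimes I)V_1 .
\end{equation}

For $a\in\prod_\ell[0:d_\ell-1]$, let $\omega^k_a$ be the final state on $U$ when the messages are $\ket{a_1},\dots,\ket{a_f}$. If $a_k\ne a'_k$, correctness shows that $\omega_a^k$ and $\omega_{a'}^k$ have orthogonal supports. By \eqref{eq:stine}, so do $\omega^1_a$ and $\omega^1_{a'}$. Thus the $\prod_\ell d_\ell$ states $\omega_a^1$ are mutually orthogonal. By Lemma~\ref{le:yao}, all of them are supported in the span of the $\kappa2^{\CC(\Phi)}$ vectors $\ket{u_\tau^1}$. Hence $\kappa2^{\CC(\Phi)}\ge\prod_\ell d_\ell$.
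\end{proof}

\section{One-Server QPIR Protocols in Visible Setting}\label{sec:vis}

\subsection{Definition and main theorems}

Let $\CC_{\rm vis}(f,d)$ be the least communication complexity of a QPIR protocol in the visible setting, without prior entanglement, for $f$ arbitrary states on $\mathbb C^d$. Correctness and user secrecy are as in Section~\ref{sec:low}, and the number of rounds is unrestricted.

\begin{theo}\label{th:main}
There is an absolute constant $C$ such that, for all $f,d\ge2$ and $L=\log(fd)$,
\[
\frac L2\ \le\ \frac12\log\big(f(d^2-1)+1\big)\ \le\ \CC_{\rm vis}(f,d)\ \le\ C\,L\Big(1+\frac{\log f}{\log L}\Big).
\]
\end{theo}

\begin{coro}\label{cor}
For fixed $d$, $\CC_{\rm vis}(f,d)=O(\log^2f/\log\log f)$. If $\log d\ge f^\epsilon$ with $\epsilon>0$, then $L/2\le\CC_{\rm vis}(f,d)\le C(1+1/\epsilon)L$.
\end{coro}

\begin{theo}\label{th:rounds}
Let $d=2$ and let $t$ be a power of two. In the visible setting, there is a QPIR protocol without prior entanglement that has $4t$ rounds and communication complexity $O(t^2\log(2t)f^{1/t})$.
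\end{theo}

The last theorem measures average communication, as is done for the two-server protocols of \cite{SH}.

\begin{theo}\label{th:avg}
In the visible setting, there is a protocol with user secrecy, no prior entanglement and communication complexity
\[
O\Big(\log d+\frac{\log^2f}{\log\log(2f)}\Big)
\]
that ends with a two-outcome measurement by the user. The success probability is a positive absolute constant, independent of $k$ and $\brho$, and on success the output is exactly $\rho_k$. Repetition until success therefore has the same order of communication on average.
\end{theo}

We first construct a subprotocol for a private rotation, and then a decomposition of real vectors. The three theorems are proved afterwards.

\subsection{Private rotation of a real state}

Fix a power of two $t\ge1$ and an integer $b\ge1$, and put $\nu=tb$. Write $x\in\{0,1\}^\nu$ as $(x_1,\dots,x_t)$ with $x_i\in\{0,1\}^b$. Let $\cZ$ be the additive group of functions $z:[t]\times\{0,1\}^b\to\mathbb Z_{2t}$, so that
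\begin{equation}\label{eq:Z}
\log|\cZ|=t\,2^b\log(2t).
\end{equation}
Let $u_x\in\cZ$ be the indicator function of $\{(i,x_i):i\in[t]\}$, and put $\sigma_x(z)=\sum_i z(i,x_i)\in\mathbb Z_{2t}$. Let $h:\mathbb Z_{2t}\to\{\pm1\}$ equal $1$ on $[0:t-1]$ and $-1$ elsewhere. Thus $h(\sigma+t)=-h(\sigma)$. We encode a table $g:\{0,1\}^\nu\to\mathbb R$ as
\[
\widehat g(z)=\frac1{2t}\sum_{j\in\{0,1\}^\nu}g(j)\,h(\sigma_j(z)).
\]

\begin{lemm}\label{le:code}
For all $x$ and $z$,
\[
\sum_{\lambda=0}^{2t-1}(-1)^\lambda\,\widehat g(z+\lambda u_x)=h(\sigma_x(z))\,g(x).
\]
\end{lemm}
\begin{proof}
We have $\sigma_j(z+\lambda u_x)=\sigma_j(z)+\lambda a$, where $a=|\{i:j_i=x_i\}|$. Note that $a=t$ exactly when $j=x$. Put $H_a(\sigma)=\sum_{\lambda\in\mathbb Z_{2t}}(-1)^\lambda h(\sigma+\lambda a)$. Then $H_t(\sigma)=2t\,h(\sigma)$ and $H_0=0$.

If $0<a<t$, let $2^e$ be the largest power of two dividing $a$. Then $q=t/2^e$ is an even integer and $qa\equiv t\pmod{2t}$. Replacing $\lambda$ by $\lambda+q$ gives $H_a=-H_a$. Hence only $j=x$ contributes to the sum.
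\end{proof}

The server will hold $z$, and the user must add $u_x$ to it without revealing $x$. For $i\in[t]$ and $j\in[b]$, let $\pi_{ij}:\cZ\to\cZ$ exchange the entries $z(i,v)$ and $z(i,v')$ whenever $v$ and $v'$ differ only in bit $j$. These maps are commuting additive involutions. Let $x_{ij}$ be bit $j$ of $x_i$. The product $\Pi_x=\prod_{i,j}\pi_{ij}^{x_{ij}}$ maps $u_0$ to $u_x$, and so
\begin{equation}\label{eq:shift}
\Pi_x(\Pi_x z+u_0)=z+u_x .
\end{equation}

Let $\ket\Omega=|\cZ|^{-1/2}\sum_z\ket z\ket z$. We call a joint state \emph{admissible} if, for some $p\ge0$, it equals
\begin{equation}\label{eq:adm}
2^{-p/2}\sum_{y\in\{0,1\}^p}\ket y_Y\ket y_{Y'}\ket{\chi_y}\otimes\ket\Omega_{ZZ'},
\end{equation}
where every $\ket{\chi_y}$ is a \emph{real} unit vector, the server holds exactly $Y$ and $Z$, and the user holds the rest. The vectors $\ket{\chi_y}$ may depend on $k$ and $\brho$.

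\begin{prot}[Private rotation]\label{p:rot}
The initial state is admissible. The vectors $\ket{\chi_y}$ lie in $X\otimes B\otimes W$, where $X$ has $\nu$ qubits and $B$ is a qubit. The server knows a table $g_y:\{0,1\}^\nu\to\mathbb R$ for each $y$. All steps are performed coherently.
\begin{enumerate}
\item Controlled on $\ket x_X\ket{e_s}_B\ket z_{Z'}$, the user writes the sign $\gamma=s\,h(\sigma_x(z))$ into a blank qubit $G$ and sends $G$.
\item For $\lambda=0,\dots,2t-1$, the parties do the following.
\begin{enumerate}
\item The server multiplies each basis vector $\ket y_Y\ket{\tilde z}_Z\ket\gamma_G$ by $\exp(\iota\gamma(-1)^\lambda\widehat{g_y}(\tilde z))$.
\item The parties apply $\Pi_x$ to $Z$, the server adds $u_0$ to $Z$, and the parties apply $\Pi_x$ again.
\end{enumerate}
\item The server returns $G$, and the user makes it blank by undoing the computation of Step 1.
\end{enumerate}
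Each factor $\pi_{ij}^{x_{ij}}$ of $\Pi_x$ is applied as follows. The user prepares $2^{-1/2}\sum_{\mu\in\{0,1\}}\ket\mu\ket\mu$ and sends the second qubit, called the mask. The server applies $\pi_{ij}$ controlled on the mask and returns the mask. The user adds $x_{ij}$ to the mask modulo $2$ and sends it again. The server repeats its operation and returns the mask. The user adds $x_{ij}$ once more and undoes the preparation of the pair.
\end{prot}

\begin{lemm}\label{le:rot}
Protocol~\ref{p:rot} replaces each $\ket{\chi_y}$ in \eqref{eq:adm} by $\big(\sum_x\ket x\bra x\otimes\sR(g_y(x))\otimes I_W\big)\ket{\chi_y}$, so the final state is admissible. The server's state is completely mixed at all times. The protocol sends $16t\nu+2$ qubits, and the user's operations do not depend on the tables.
\end{lemm}
\begin{proof}
Expand $\ket{\chi_y}=\sum_{x,s}\ket x\ket{e_s}\ket{w_{y,x,s}}$. The user's registers $Y',X,B,Z'$ serve only as controls. We may therefore follow each branch $(y,x,s,z)$ separately.

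\textbf{Correctness:}
Since $\pi_{ij}^{\mu\oplus x_{ij}}\pi_{ij}^{\mu}=\pi_{ij}^{x_{ij}}$ for both values of $\mu$, each factor is applied correctly and the mask pair decouples. By \eqref{eq:shift}, $Z$ contains $z+\lambda u_x$ at the start of iteration $\lambda$, and it contains $z+2tu_x=z$ at the end. By Lemma~\ref{le:code}, the accumulated phase is
\[
\exp\big(\iota\gamma\,h(\sigma_x(z))\,g_y(x)\big)=e^{\iota s g_y(x)}.
\]
This phase does not depend on $z$, so $\ket\Omega$ is restored. It is the eigenvalue of $\sR(g_y(x))$ on $\ket{e_s}$, as required.

\textbf{Secrecy:}
The server's unitaries, and the departure of a subsystem, preserve complete mixedness. It thus suffices to check the moments just after an upload. The user holds the labels $(y,x,s,z)$ in orthogonal states, and also $\mu$ when a mask is in use. In each branch the server holds a computational basis state. Hence the server's state is diagonal, and its distribution is induced by the squared norms of the branches.

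Since $\ket{\chi_y}$ is real, $\ket{w_{y,x,-s}}$ is the complex conjugate of $\ket{w_{y,x,s}}$, and the two vectors have equal norm. So $y$ is uniform and, given $(y,x)$, the triple $(z,s,\mu)$ is uniform. Besides $y$, the server holds one of
\[
(z,\gamma),\qquad(\phi(z),\gamma,\mu),\qquad(\pi_{ij}^\mu\phi(z),\gamma,\mu\oplus x_{ij}),
\]
where $\phi$ is a permutation of $\cZ$ determined by $x$ and the current time. For fixed $x$, the first tuple is a bijective function of $(z,s)$, and the other two are bijective functions of $(z,s,\mu)$. Each is therefore uniform given $(y,x)$. Hence the server's whole state is completely mixed.

\textbf{Communication complexity:}
Each of the $2t$ iterations has $2\nu$ factors, and each factor costs four qubits. The qubit $G$ is sent twice.
\end{proof}

A \emph{table gate of width $w$} is a gate of one of two types:
\begin{itemize}
\item a rotation $\sum_{x\in\{0,1\}^w}\ket x\bra x\otimes\sR(g(x))$;
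\item an XOR gate $\ket x\ket{x'}\mapsto\ket x\ket{x'\oplus T(x)}$ on $w$ qubits in total.
\end{itemize}
The inverse of a table gate is a table gate of the same type and width. An XOR gate equals the sign $(-1)^{T(x)\cdot x'}$ conjugated by Hadamard gates on $x'$. Since $\sR(\pi)=-I$, this sign is a rotation of width $w$ acting on a spare qubit. All these gates are real.

Consequently, \emph{one run of Protocol~\ref{p:rot} applies any table gate of width at most $\nu$ to an admissible state}. The table may depend on $y$ and need be known only to the server. Shorter indices are padded with blank qubits.

\subsection{Decomposition of real vectors}

The next lemma makes a whole block of qubits exactly uniform with only five table gates.

\begin{lemm}\label{le:flat}
For each $c\ge2$ there is a circuit on $c$ qubits and blank ancillas, made of fixed real orthogonal gates and five table gates of width at most $3c+1$ in fixed positions, with the following property. For every real unit vector $\ket\chi$ on $l\ge c$ qubits, the tables can be chosen so that the circuit, applied to the first $c$ qubits, produces
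\[
2^{-c/2}\sum_{y\in\{0,1\}^c}\ket y\ket{\chi_y}.
\]
Here the $\ket{\chi_y}$ are real unit vectors on a fixed set of $l-c+2$ qubits, and all remaining qubits are blank.
\end{lemm}
\begin{proof}
Put $P=2^c$, and write $\ket\chi=\sum_{x\in\{0,1\}^c}\ket x\ket{\xi_x}$ with $p_x=\|\xi_x\|^2$. Let $m_x=\max\{1,\lceil Pp_x\rceil\}\in[P]$. Since $m_x\le Pp_x+1$, we have $\sum_xm_x\le2P$. Create an item $(x,j)$ of length $2Pp_x/m_x$ for each $j\in[0:m_x-1]$. Add items of length zero until there are exactly $2P$ items. The lengths lie in $[0,2]$ and sum to $2P$.

We order the items so that the total length $S_i$ of the first $i$ items satisfies $|S_i-i|\le1$. This can be done greedily, starting from $S_0=0$. If $S_i\ge i$, the unused items have mean length at most one, and we take next an item of length at most one. If $S_i<i$, their mean length exceeds one, and we take an item of length at least one. Either choice preserves the inequality.

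The $i$-th item, $i\in[2P]$, now occupies the interval $I_i=[S_{i-1},S_i)\subset[i-2,i+1)$. These intervals partition $[0,2P)$. Put $J_y=[2y,2y+2)$ for integers $y$. With $q=\lfloor i/2\rfloor$ we have $I_i\subset J_{q-1}\cup J_q$. Writing $|\cdot|$ for length, choose $\theta_i$ such that
\[
|I_i|\cos^2\theta_i=|I_i\cap J_q|,\qquad |I_i|\sin^2\theta_i=|I_i\cap J_{q-1}| .
\]
The circuit has four steps. Table entries that are not specified are zero.
\begin{enumerate}
\item An XOR gate of width $2c$ writes $m_x-1$ into a blank register. A fixed orthogonal gate, controlled on that register, prepares $m_x^{-1/2}\sum_{j<m_x}\ket j$ on $c$ further qubits. A second XOR gate erases $m_x-1$.
\item An XOR gate writes the position $i$ of the item $(x,j)$ into $c+1$ blank qubits, in the form $i-1$. Another XOR gate, controlled on $i$, erases $(x,j)$. Both have width $3c+1$.
\item A rotation of width $c+1$ applies $\sR(\theta_i)$ to a blank qubit, whose value we call $\beta$.
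\item A fixed permutation maps $(i,\beta)$ to $(y,\,i\bmod2,\,\beta)$, where $y=(\lfloor i/2\rfloor-\beta)\bmod P$. This is a bijection from $[2P]\times\{0,1\}$ to $[0:P-1]\times\{0,1\}^2$.
\end{enumerate}
After Step 2, the branch $i$ has squared norm $|I_i|/(2P)$. After Step 3, the branch $(i,\beta)$ has squared norm $|I_i\cap J_{\lfloor i/2\rfloor-\beta}|/(2P)$. This is zero when $\lfloor i/2\rfloor-\beta\in\{-1,P\}$, so the reduction modulo $P$ affects no nonzero branch. Hence each $y\in[0:P-1]$ has probability $\sum_i|I_i\cap J_y|/(2P)=1/P$.

All gates are real. Apart from $y$, the only qubits that may be nonblank are the $l-c$ untouched qubits and the two that hold $(i\bmod2,\beta)$.
\end{proof}

\subsection{QPIR protocol for arbitrary states}

Put
\[
n=\lceil\log f\rceil,\qquad c=n+2,\qquad M=\lceil2\log d/n\rceil,\qquad \nu_0=n+3c+1=4n+7.
\]
Let $t\ge1$ be the least power of two with $t\ge2\nu_0/\log L$. Put $b=\lceil\nu_0/t\rceil$ and $\nu=tb\ge\nu_0$.

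For every $\ell\in[f]$, the server regards $\ket{\chi^\ell}=\ket{v(\rho_\ell)}$ as a real vector on $Mn+2$ qubits, padded with zero coordinates. It decomposes this vector recursively. For $i\in[M]$ and $y\in(\{0,1\}^c)^{i-1}$, Lemma~\ref{le:flat} gives a circuit $F^\ell_y$ with
\begin{equation}\label{eq:rec}
F^\ell_y\ket{\chi^\ell_y}=2^{-c/2}\sum_{y_i\in\{0,1\}^c}\ket{y_i}\ket{\chi^\ell_{y,y_i}},
\end{equation}
where blank qubits are omitted and $\chi^\ell_y=\chi^\ell$ for empty $y$. The vector $\ket{\chi_y^\ell}$ has $(M-i+1)n+2\ge c$ qubits, so the lemma applies. The vectors at depth $M$ have two qubits.

Every real unit vector on two qubits can be written as
\begin{equation}\label{eq:two}
\cos\alpha\,\ket0\otimes\sR(\beta_0)\ket0+\sin\alpha\,\ket1\otimes\sR(\beta_1)\ket0 .
\end{equation}
It is therefore prepared from $\ket{00}$ by two rotations, of widths $0$ and $1$.

Only the tables of these circuits depend on $\ell$, $y$ and $\brho$. The $f$ tables at a given position of a circuit form one table whose index also contains the user's $n$-qubit register $\ket k$. Its width is at most $\nu_0$, and the server computes it without knowing $k$.

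\begin{prot}[QPIR for arbitrary states]\label{p:main}
Fixed gates are applied by the user, and table gates are applied by Protocol~\ref{p:rot}.
\begin{enumerate}
\item \textbf{Initial query}: The user prepares $\ket\Omega_{ZZ'}$ and, for each $i\in[M]$, the state $2^{-c/2}\sum_{y_i}\ket{y_i}_{Y_i}\ket{y_i}_{Y'_i}$. It sends $Z,Y_1,\dots,Y_M$.
\item \textbf{First two qubits}: With two table gates, the parties prepare $\ket{\chi^k_{y_1,\dots,y_M}}$ on the user's side.
\item \textbf{Growth}: For $i=M,\dots,1$, the server returns $Y_i$, and the user makes it blank by CNOT gates from $Y_i'$. The parties then apply $(F^k_{y_1,\dots,y_{i-1}})^{-1}$ gate by gate, with $Y=Y_1\cdots Y_{i-1}$. The register $Y_i'$ supplies the block $\ket{y_i}$ of \eqref{eq:rec}.
\item \textbf{Reconstruction}: The user applies $V$ from Proposition~\ref{pr:real}, extended to a unitary on its workspace, and outputs the first factor $\mathbb C^d$.
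\end{enumerate}
\end{prot}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We analyze Protocol~\ref{p:main} and then prove the lower bound.

\textbf{Correctness:}
We claim that, while the server holds $Y_1,\dots,Y_i$ and is about to return $Y_i$, the state is
\[
2^{-ic/2}\sum_{y\in(\{0,1\}^c)^i}\ket y_Y\ket y_{Y'}\ket k\ket{\chi_y^k}\otimes\ket\Omega .
\]
For $i=M$ this follows from Step 2. Once $Y_i$ has been returned and made blank, the vector attached to $(y_1,\dots,y_{i-1})$ is $\ket k$ times the right side of \eqref{eq:rec} with $\ell=k$. This is a real unit vector, so the state is admissible. It stays admissible after each gate, because the gates are real and orthogonal. Thus Lemma~\ref{le:rot} applies to every table gate, and \eqref{eq:rec} gives the displayed state with $i-1$ in place of $i$. At the end the user holds $\ket{v(\rho_k)}$, and the output is $\rho_k$.

\textbf{Secrecy:}
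The server's marginal of an admissible state is completely mixed. By Lemma~\ref{le:rot}, it remains so inside each run of Protocol~\ref{p:rot}. The server's state is therefore independent of $k$ at all times.

\textbf{Communication complexity:}
The register $Z$ is sent once and reused, each $Y_i$ is sent twice, and there are $5M+2$ table gates. By \eqref{eq:Z} and Lemma~\ref{le:rot},
\[
\CC=t2^b\log(2t)+2Mc+(5M+2)(16t\nu+2).
\]
We have $t\le\max\{1,4\nu_0/\log L\}$ and $\log L\ge1$. Hence $t\le4\nu_0$, $\nu\le\nu_0+t=O(n)$, and $\log(2t)=O(\log L)$. Also $2^b\le2\cdot2^{\nu_0/t}\le2\sqrt L$ and $Mn\le2\log d+n=O(L)$. Each of the three terms is thus $O(tL)$, and $t=O(1+\log f/\log L)$.

\textbf{Lower bound:}
Apply Lemma~\ref{le:yao} with $\kappa=1$ to any correct visible protocol $\Phi$. Let $\Tr'$ discard the user's systems other than the output. Then
\[
\rho_k=\sum_{\tau,\tau'}\langle s^{\brho}_{\tau'}|s^{\brho}_\tau\rangle\,\Tr'\ket{u_\tau^k}\bra{u_{\tau'}^k}.
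\]
As functions of $\brho$, all entries of all the $\rho_k$ therefore lie in the span of $4^{\CC(\Phi)}$ functions. These entries span the affine functions on the set of message tuples, which has affine dimension $f(d^2-1)$. Hence $4^{\CC(\Phi)}\ge f(d^2-1)+1\ge fd$.
\end{proof}

\subsection{QPIR protocol for qubit states with few rounds}

\begin{proof}[Proof of Theorem~\ref{th:rounds}]
For $d=2$, the vector $\ket{v(\rho_k)}$ has two qubits. By \eqref{eq:two}, it is prepared by two rotations whose indices, including $k$, have at most $n+1$ bits. We use Protocol~\ref{p:rot} with the given $t$, with $b=\lceil(n+1)/t\rceil$ and $p=0$, and with one change. In each iteration the user sends $Z$ and $G$, the server applies the phase and returns both, and the user adds $u_x$ to $Z$ locally.

The phases are unchanged, so the protocol is correct. In each round the server holds only $(z+\lambda u_x,\gamma)$, which is completely mixed by the proof of Lemma~\ref{le:rot}. There are $2\cdot2t$ rounds, each costing $2(t2^b\log(2t)+1)$ qubits. Finally, $2^b\le2(4f)^{1/t}\le8f^{1/t}$.
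\end{proof}

\subsection{QPIR protocol with smaller average communication}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Let $D$ be the power of two with $d^2\le D<2d^2$. Take $F\subset\mathbb R^{2D}$ from Proposition~\ref{pr:kashin}. Fix an isometric embedding of $\mathbb R^{d^2}$ into $F$, and let $v^\ell$ be the image of $v(\rho_\ell)$. With respect to $\|\cdot\|_1$, the functional $u\mapsto\langle v^\ell,u\rangle$ on $F$ has norm at most $K/\sqrt{2D}$. By the Hahn--Banach theorem, there is $w^\ell\in\mathbb R^{2D}$ with $\|w^\ell\|_\infty\le K/\sqrt{2D}$ whose orthogonal projection onto $F$ is $v^\ell$. The server chooses angles with $\cos g_y(\ell)=\sqrt{2D}\,w^\ell_y/K$.

The user prepares \eqref{eq:adm} with $2^p=2D$ and $\ket{\chi_y}=\ket k\ket0$, and sends $Y$ and $Z$. The parties run Protocol~\ref{p:rot} once, with index $k$. The server returns $Y$, which the user makes blank. The user now holds
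\[
\frac1{\sqrt{2D}}\sum_y\ket y\otimes\sR(g_y(k))\ket0=\frac1K\ket{w^k}\ket0+\ket\eta\ket1
\]
for some vector $\ket\eta$. It measures the projector onto the complex span of $F\otimes\ket0$. This succeeds with probability exactly $K^{-2}$ and leaves $\ket{v^k}$. Undoing the embedding and applying $V$ gives $\rho_k$.

Secrecy follows from Lemma~\ref{le:rot}. If the protocol is repeated with fresh registers, the number of trials is independent of $k$. The registers $Z$ left with the server are decoupled from the measurement outcomes, so secrecy is preserved.

Choose $t$ and $b$ as in Protocol~\ref{p:main} for $d=2$. By the estimate in the proof of Theorem~\ref{th:main}, sending $Z$ and performing the rotation cost $O(\log^2f/\log\log(2f))$ qubits. Sending $Y$ twice costs $2\log(2D)=O(\log d)$ qubits.
\end{proof}

\section{Conclusion}\label{sec:con}

For exact retrieval from one honest server without prior entanglement, the trivial solution is optimal whenever the server has only finitely many copies of the messages. It is not optimal in general when the server knows the messages and the parties interact. The saving is exponential for qubit messages, and the optimal cost is $\Theta(\log(fd))$ when $\log d\ge f^\epsilon$ for a fixed $\epsilon>0$.

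Some questions remain. For qubit messages, our upper and lower bounds differ by a factor $O(\log f/\log\log f)$. For long messages, we have not determined the optimal constant. One round requires linear communication \cite{SH} and eight rounds do not, but the least number of rounds that permits sublinear exact retrieval of qubits is unknown.

The assumptions of the model matter. Our protocols rely on the server being honest, since a server that measures $Z$ before and after a shift learns the index. The proof of Theorem~\ref{th:copies} uses exact secrecy, and it would be useful to know how the number of copies trades off against a small leakage.

\end{document}
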